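# LOCAL LIKELIHOOD ESTIMATION THAT ADAPTS TO A SMOOTH LIKELIHOOD OF UNKNOWN FORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the scalar parameter of a semiparametric model be a $\beta$-smooth function of $d$ regressors. Let the log likelihood be $s$-smooth in that parameter, $s>1$, with derivatives that have moments of all orders. Suppose that a constant parameter can be estimated at the root-$n$ rate, uniformly over its values. We show that if $sd>\beta$, the function can be estimated as efficiently as if the nuisance parameter were known, at every interior point that is not a global extremum. No orthogonality condition is needed, and the nuisance parameter is otherwise unrestricted. The threshold is sharp: if $sd<\beta$, there is a model in which even the rate of convergence is lost. When the parameter is a conditional mean, we also find the efficiency bound below the threshold, at regular values of the function, and attain it. There is no loss if $d\ge2$. If $d=1$, the loss is determined by the level set through the point of estimation.

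*Keywords:* Adaptive Estimation; Efficiency Bound; Local Likelihood; Semiparametric Model; Subsampling.

## 1 Introduction

An estimator is adaptive if ignorance of a nuisance parameter costs it nothing to first order. Stein (1956) observed that this requires the score of interest to be orthogonal to the nuisance scores. His condition holds for the center of a symmetric density and for regression slopes, where Stone (1975) and Bickel (1982) constructed adaptive estimators. It fails for the mean of a general distribution, for the proportional hazards model, and for many other examples in Bickel, Klaassen, Ritov and Wellner (1993).

Linton and Xiao (2001) raised the question for a function. In nonparametric regression with independent symmetric errors, they matched the local likelihood estimator of Tibshirani and Hastie (1987) and Staniswalis (1989) without knowing the error density. Chen, Wang and Yao (2015) treated varying coefficients. Young, Shah and Samworth (2026) removed independence and symmetry, given smoothness conditions and a consistent estimator of the conditional error score. All these results concern a location parameter. Oracle properties are also known for particular structures, such as additive models [Linton (1997), Horowitz and Mammen (2011)]. Linton and Xiao left open which other models permit adaptation, and suggested that the answer would vary from model to model as it does for parameters.

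We study this question in the general local likelihood model
$$Y_i\mid X_i\sim P_{\theta(X_i)},\qquad i=1,\dots,n. \tag{1}$$
Here $X_i\in[0,1]^d$, the response takes values in an abstract space, and $\theta$ is a real function of smoothness $\beta$. The nuisance parameter is the whole family $P=(P_t)$, which is known only to belong to a class $\mathcal P$. Its log likelihood has smoothness $s>1$ in $t$ and satisfies moment conditions of Cramér type. We ask one more thing of $\mathcal P$: that some estimator recovers $t$ from an i.i.d. sample from $P_t$ at about the root-$n$ rate, uniformly in $t$.

Our main result is that *every* such model permits adaptation if $sd>\beta$, at interior points where $\theta$ is strictly between its minimum and maximum. For likelihoods that are infinitely differentiable in $t$, this covers all $\beta$ and $d$. Stein's condition plays no part. We also show that the statement is false whenever $sd<\beta$.

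The idea is that the score can be estimated consistently, but its mean under $P_t$ must be known far more precisely. We obtain that mean from all observations near a level set of $\theta$, and use the given estimator to say which value of $t$ they represent. Young, Shah and Samworth likewise correct an estimated score with data from outside the kernel window. Our difficulty is that the given estimator is a black box. It need not solve an estimating equation, so it cannot be localized as in Carroll, Ruppert and Welsh (1998). It needs a sample from one $P_t$, while our data approximate $P_t$ well enough only through mixtures with negative weights. We show that a statistic can be subsampled from such a mixture, with only a constant factor lost in the variance bound (Lemma B).

Below the threshold the answer does depend on the model. We settle the leading case, in which $t$ is the mean of $P_t$ and nothing else is specified. At a regular value of $\theta$, the efficient variance is proportional to
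$$\frac{1-\pi}{I}+\pi\sigma^2 ,$$
where $I$ is the Fisher information, $\sigma^2$ is the conditional variance, and $\pi$ is the conditional probability that $X=x$ given $\theta(X)=\theta(x)$. For parametric regression functions, related models were studied by Chiou and Müller (1999) and Delecroix, Härdle and Hristache (2003).

Section 2 describes the estimator, Section 3 states the results, and Section 4 gives examples. Proofs are in the appendix.

We write $Pg=\int g\,dP$. The Hölder norm $\|g\|_a$ is the sum of the suprema of the derivatives of $g$ of order at most $\lceil a\rceil-1$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of the highest ones. The letters $c$ and $C$ denote positive constants that may change.

## 2 The Model and Estimator

### 2.1 The Model and an Infeasible Estimator

The pairs $(X_i,Y_i)$ in (1) are i.i.d., and $X_i$ has density $f$. The index $t$ ranges over a known compact interval $\Theta$. Let $p_t$ be the density of $P_t$, and put $\ell_t=\log p_t$, $\dot\ell_t=\partial\ell_t/\partial t$ and $I(t)=P_t\dot\ell_t^2$. Fix $x\in(0,1)^d$, and write $t_0=\theta(x)$ and $\theta_i=\theta(X_i)$.

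Let $W_i$ be the local polynomial weights at $x$, with degree $k$, kernel $K$ and bandwidth $h$, and let $K^*$ be the equivalent kernel. Both $W_i$ and $K^*$ reproduce polynomials of degree $k$. The law of large numbers for the local moment matrix gives, uniformly in $i$,
$$W_i=\frac{K^*((X_i-x)/h)+o_p(1)}{nh^df(x)}\,1(\|X_i-x\|\le h). \tag{2}$$
Define
$$\delta=(nh^d)^{-1/2},\qquad v=\frac{\int K^{*2}}{f(x)},\qquad \theta_h=\int K^*(u)\theta(x+hu)\,du .$$
Thus $\theta_h-\theta(x)=O(h^\beta)$ is the usual smoothing bias. Our benchmark is the local likelihood scoring step taken at the true function,
$$\bar\theta=\sum_iW_i\{\theta_i+\dot\ell_{\theta_i}(Y_i)/I(\theta_i)\}.$$
This is the usual first order form of the local maximum likelihood estimator; see Fan, Farmen and Gijbels (1998).

To compare estimators $\theta_n^\dagger$ at this bias, we use the local risk
$$R(\theta^\dagger)=\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{\vartheta}\ E_{\vartheta,P}\min\{(\theta^\dagger_n-\vartheta_h)^2/\delta^2,\ C\}. \tag{3}$$
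The supremum is over $\Theta$-valued functions with $\|\vartheta\|_\beta\le C$ and $\sup|\vartheta-\theta|\le C\delta$.

**PROPOSITION 1.** *Under A1–A4 below, $(\bar\theta-\theta_h)/\delta\Rightarrow N(0,v/I(t_0))$. Every estimator, even one that uses $P$, has $R\ge v/I(t_0)$.*

### 2.2 Our Estimator

Let $T_N$ be the given estimator of $t$ from $N$ independent draws from $P_t$. Put
$$\alpha=\min(s,2)-1,\quad \gamma=\min(\beta,1),\quad m=\lceil s\rceil-1,\quad \epsilon_0=n^{-\gamma/(20d)},\quad r_0=\epsilon_0^{1/(2s)}.$$
Each preliminary calculation uses a fresh block of $\lfloor n/\log n\rfloor$ observations. The number of blocks is bounded, so they form a vanishing fraction of the data. We continue to write $n$ for the size of the remaining main sample, from which $W_i$ and $\bar\theta$ are computed. If some step is undefined, the estimator is set to zero.

*Step 1: a crude pilot.* Cut $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$. In each cube, apply $T_{N_0}$ to $\lceil\log^2n\rceil$ disjoint groups of $N_0=\lceil n^{\gamma/(4d)}\rceil$ responses. Let $\tilde\theta_0$ equal the median of the results on that cube. Put
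$$\tilde t=\tilde\theta_0(x),\qquad D(r)=\{u:|\tilde\theta_0(u)-\tilde t|\le r\}.$$

*Step 2: the score.* Let $\mathcal A_n$ be nested partitions of the response space that generate its $\sigma$-field and have at most $\log n$ atoms. Let $\hat Q_\pm$ be the empirical distribution of the responses with $|\tilde\theta_0(X_i)-\tilde t\mp r_0|\le3\epsilon_0$, and let $\hat H=(\hat Q_+-\hat Q_-)/(2r_0)$. Define a function constant on each atom $A$, and normalize it, by
$$\hat\phi(A)=\frac{\hat H(A)}{\hat Q_+(A)+\log^{-2}n},\qquad \hat I=\sum_{A}\hat\phi(A)\hat H(A),\qquad \hat\psi=\hat\phi/\hat I .$$
We write $G(t)=P_t\hat\psi$, with $\hat\psi$ held fixed in the integral.

*Step 3: calibration and smoothing.* When $s>1$ and $sd>\beta$, we can fix $\kappa$ such that
$$0<\kappa\le\frac{\alpha}{2s},\qquad 2\kappa+\frac{1+2\kappa}{s\gamma}<\frac d\beta . \tag{4}$$
Put $\lambda=\epsilon_0^{\kappa/4}$ and, for $j\ge1$,
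$$\epsilon_j=\max(\lambda^j\epsilon_0,\ \delta/\lambda),\qquad r_j=4^{-j}r_0 .$$
Let $J$ be the first index with $\epsilon_J=\delta/\lambda$. It is bounded in $n$.

Round $j=0,\dots,J$ starts from $\tilde\theta_j$. For every grid point $t\in\epsilon_j\mathbb Z$ with $|t-\tilde t|\le3r_j$, compute the pair $(\hat\tau_t,\hat g_t)$ of Section 2.3, which estimates a point on the graph of $G$. For $X_i\in D(2r_j)$, define
$$Y_i^*=\hat\tau_t+\hat\psi(Y_i)-\hat g_t, \tag{5}$$
where $t$ is the grid point nearest to $\tilde\theta_j(X_i)$.

If $j<J$, obtain $\tilde\theta_{j+1}$ on $D(r_j)$ from a fresh block, by least squares regression of $Y^*_i$ on polynomials of degree $k$ within cubes of side $1/\lceil1/h\rceil$. If $j=J$, use the main sample and report
$$\hat\theta=\sum_iW_iY_i^*.$$

### 2.3 Estimation of the Calibration Points

Drop the index $j$, fix a grid point $t$, and set
$$w=\epsilon^{(1+2\kappa)/s},\qquad N=\lceil\epsilon^{-2-2\kappa}\rceil,\qquad M=\lceil N\log n\rceil .$$
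Form the strata
$$S_l=\{u\in D(4r):|\tilde\theta(u)-t-(2l-1)w|\le w/2\},\qquad l=0,\dots,m.$$
From one block, compute the mean $\hat\mu_{la}$ of $\{(\tilde\theta(X_i)-t)/w\}^a$ over $S_l$, and solve
$$\sum_{l=0}^mc_l\hat\mu_{la}=1(a=0),\qquad a=0,\dots,m. \tag{6}$$
From a second block, compute the mean of $\hat\psi(Y_i)$ over each $S_l$. Let $\hat g_t$ be the combination of these means with coefficients $c_l$.

Next take responses $Y_{1l},\dots,Y_{Ml}$ from each stratum of the second block, and form
$$\hat F(z)=\frac{(M-N)!}{M!}\sum_{i_1,\dots,i_N\text{ distinct}}\ \sum_{l_1,\dots,l_N}c_{l_1}\cdots c_{l_N}\,1\{T_N(Y_{i_1l_1},\dots,Y_{i_Nl_N})\le z\}. \tag{7}$$
Repeat this on $\lceil\log^2n\rceil$ disjoint sets of responses. Let $\hat\tau_t$ be the smallest $z\in n^{-1}\mathbb Z\cap\Theta$ at which the median of the values $\hat F(z)$ is at least $1/2$.

If $s\le2$, both coefficients $c_l$ are positive. Then (7) is an ordinary subsampling distribution [Politis and Romano (1994)] and can be simulated. For larger $s$ the coefficients may be negative, and we make no claim about the cost of computing (7).

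## 3 Main Results

### 3.1 Assumptions

**A1.** The density $f$ is continuous and positive on $[0,1]^d$. The $\sigma$-field of the response space is countably generated.

**A2.** The function $\theta$ takes values in $\Theta$. For some $\beta,L,\eta>0$, we have $\|\theta\|_\beta\le L$ and $\min\theta+\eta\le\theta(x)\le\max\theta-\eta$.

**A3.** There is $s>1$ such that each $P\in\mathcal P$ has positive densities $p_t$ with respect to some $\sigma$-finite measure, and
$$\|\dot\ell_\cdot(y)\|_{s-1}\le\Lambda(y),\qquad \sup_{t\in\Theta}P_t\Lambda^q<\infty\quad\text{for all }q.$$
Also $I(t)>0$ on $\Theta$. The dominating measure and the measurable function $\Lambda$ may depend on $P$.

**A4.** The kernel $K$ is continuous, nonnegative and supported in the unit ball, with $K(0)>0$. Also $k\ge\lceil\beta\rceil-1$ and $h\asymp n^{-1/(2\beta+d)}$.

**A5.** There are statistics $T_N$ such that, for every $P\in\mathcal P$ and $\zeta>0$,
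$$\sup_{t\in\Theta}P_t^N\big(|T_N-t|>N^{\zeta-1/2}\big)\to0 .$$

Assumption A3 imposes no smoothness in $y$, so the response may be discrete or infinite dimensional. Assumption A5 requires no limit law, no expansion and no uniformity in $P$. Some variation in $\theta$, as in A2, is unavoidable: if $\theta$ is constant, the data reveal only $P_{t_0}$, which need not determine the score.

### 3.2 Asymptotic Distribution

**THEOREM 1.** *Suppose that A1–A5 hold and $sd>\beta$. Then, for every $P\in\mathcal P$,*
$$\sqrt{nh^d}\,(\hat\theta-\bar\theta)\xrightarrow{p}0,\qquad \hat I-I(t_0)\xrightarrow{p}0,$$
*uniformly over the functions $\theta$ that satisfy A2 with given constants. In particular,*
$$\sqrt{nh^d}\,(\hat\theta-\theta_h)\Rightarrow N(0,v/I(t_0)),$$
*and $\hat\theta$ attains the bound of Proposition 1.*

**REMARK 1.** The estimator depends on the model only through $T_N$, $s$, $\Theta$ and the response space. Any inefficiency of $T_N$ disappears from the limit. A standard error is $\delta(v/\hat I)^{1/2}$, and $\delta^2v$ may be replaced by $\sum W_i^2$.

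**REMARK 2.** The condition $sd>\beta$ says that $n^{-s/(2s+1)}$, the rate for one $s$-smooth function of one variable, is faster than $\delta$. The complexity of the likelihood in $y$ does not enter. The convergence is not claimed to be uniform in $P$.

The next result shows that this rate is a real barrier, even for a fixed nuisance parameter and a linear $\theta$.

**THEOREM 2.** *Let $s>1$ and $\rho>s/(2s+1)$, and let $f$ satisfy A1. There is a model $\mathcal P$ satisfying A3 and A5, with $\sqrt N(T_N-t)\Rightarrow N(0,1)$ uniformly in $t$ and $P$, that has the following property. For every sequence of estimators $\theta_n^\dagger$, there are a fixed $P\in\mathcal P$ and a fixed function $\theta(u)=u_1+\Delta$ such that*
$$\limsup_{n\to\infty}\Pr\big(|\theta_n^\dagger-\theta(x)|>n^{-\rho}\big)\ge1/2 .$$

If $sd<\beta$, we may take $\rho<\beta/(2\beta+d)$, and then no estimator attains the rate $\delta$ throughout the model. We leave the boundary case $sd=\beta$ open.

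### 3.3 The Conditional Mean Below the Threshold

Let $\mathcal M_s$ consist of all families on the real line that satisfy A3, have mean $t$ under $P_t$, and have each moment bounded in $t$. Write $\sigma^2(t)$ for the variance. The sample mean satisfies A5. We add one assumption.

**A6.** We have $\beta>1$. If $d\ge2$, then $\nabla\theta(x)\ne0$. If $d=1$, every solution of $\theta(u)=t_0$ lies in $(0,1)$ and has $\theta'(u)\ne0$.

Put $\pi=0$ if $d\ge2$. If $d=1$, put
$$\pi=\frac{f(x)/|\theta'(x)|}{\sum_{u:\theta(u)=t_0}f(u)/|\theta'(u)|}.$$

A simpler estimator is now available. Compute $\hat\psi$ by Steps 1 and 2. On a fresh block, compute a piecewise polynomial fit $\tilde\theta$ as in Step 3, but on the whole cube and with responses $Y_i$. Stratify the main sample according to the interval $[jw,(j+1)w)$ containing $\tilde\theta(X_i)$. Here $w=\delta n^\zeta$, and $\zeta>0$ is small enough that $n^{2\zeta}\{\delta/h+(r_0+h)^\alpha\}\to0$. Let a bar with subscript $i$ denote the average over the stratum of observation $i$, and define
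$$\check\theta=\sum_iW_i\{\bar Y_i+\hat\psi(Y_i)-\bar{\hat\psi}_i\}.$$

Let $R^*$ be the risk (3), with the supremum extended over those $P^\circ\in\mathcal M_s$ for which
$$\sup_y\|\ell^\circ_\cdot(y)-\ell_\cdot(y)\|_s\le1/\log n. \tag{8}$$

**THEOREM 3.** *Suppose that A1, A2, A4 and A6 hold, and that $P\in\mathcal M_s$ with $1<s<\beta$. Let*
$$V=\frac{1-\pi}{I(t_0)}+\pi\sigma^2(t_0).$$
*Then $\sqrt{nh^d}(\check\theta-\theta_h)\Rightarrow N(0,vV)$ and $R^*(\check\theta)=vV$. Every estimator has $R^*\ge vV$.*

**REMARK 3.** With two or more regressors, adaptation is therefore possible for every $s>1$. With one regressor it is possible if $s>\beta$, by Theorem 1, whose proof also covers the neighborhoods (8). If $d=1$ and $s<\beta$, there is no loss in $R^*$ exactly when $\sigma^2(t_0)I(t_0)=1$. This is Stein's condition for the mean.

## 4 Examples

In the first three examples A3 holds for every $s$, so Theorem 1 applies for all $\beta$ and $d$.

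*A conditional mean.* Suppose that we assume only $P\in\mathcal M_s$, with $\Theta\subset(0,\infty)$. Suppose that in fact $Y=\theta(X)\varepsilon$, where $\varepsilon$ is independent of $X$, lognormal with mean one, and $\operatorname{var}(\log\varepsilon)=4$. The ordinary local polynomial estimator has $(e^4-1)/4\approx13.4$ times the asymptotic variance of $\hat\theta$. This gain is obtained without being told that the error is multiplicative.

*Proportional hazards.* Let the response be an uncensored duration together with a fair treatment indicator $Z$, independent of $X$. Let the hazard be an unknown baseline times $e^{\theta(X)Z}$. For $T_N$, take the logit of the Mann–Whitney statistic. For a constant coefficient, ignorance of the baseline lowers the information at $t=0$ from $1/2$ to $1/4$. For a varying coefficient, $\hat\theta$ attains $1/2$.

*A Gaussian copula.* Let $Y$ have a bivariate Gaussian copula with correlation $\theta(X)\in\Theta\subset(-1,1)$, and unknown continuous margins that do not depend on $X$. Kendall's tau provides $T_N$. For a constant correlation, the efficient variance is $(1-t^2)^2$ [Klaassen and Wellner (1997)]. The variance factor of $\hat\theta$ is $(1-t_0^2)^2/(1+t_0^2)$, as if the margins were known.

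*Partial adaptation.* In Theorem 3, let $d=1$. If $\theta$ is strictly monotone, then $\pi=1$ and the ordinary local polynomial estimator is efficient. If $\theta(u)=(u-1/2)^2$, the design is symmetric about $1/2$, and $x\ne1/2$, then $\pi=1/2$. Exactly half of the infeasible reduction in variance can be obtained.

## 5 Appendix

In the upper bounds, $\theta$ may change with $n$ subject to A2. In the model $\mathcal M_s$, the family $P$ may also be replaced by a sequence satisfying (8), along which A3 and A5 hold uniformly. This gives the uniformity claimed above.

An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$, uniformly in any indices. Polynomially many such events may be intersected. Each block is analyzed conditionally on the earlier ones, on the event that the bounds already proved for them hold.

### 5.1 Preliminaries

**LEMMA A.** *Under A1–A4 the following hold.*

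*(i) In $L^2$ of the dominating measure,*
$$\|\sqrt{p_t}-\sqrt{p_{t'}}\|\le C|t-t'|,\qquad \|\dot\ell_t\sqrt{p_t}-\dot\ell_{t'}\sqrt{p_{t'}}\|\le C|t-t'|^\alpha .$$
*Hence $p_t$ is differentiable in $L^1$ with $\alpha$-Hölder derivative $\dot\ell_tp_t$, the score has mean zero, and $I$ is continuous.*

*(ii) Every interval $E\subset[t_0-\eta/2,t_0+\eta/2]$ of length $w$ satisfies $\Pr(\theta(X)\in E)\ge cw^{1/\gamma}$.*

*(iii) Consider the piecewise polynomial fit of Step 3 on a collection of cubes. Suppose that on these cubes the responses have conditional mean within $e$ of $\theta$, and each conditional moment is bounded by a power of $\log n$. Then, for every $\zeta>0$, the uniform error is at most $C(e+\delta n^\zeta)$ with overwhelming probability.*

PROOF. (i) We have $|\partial\sqrt{p_t}/\partial t|\le\Lambda\sqrt{p_t}/2$. Minkowski's inequality gives $\|\Lambda^a(\sqrt{p_t}-\sqrt{p_{t'}})\|\le C|t-t'|$ for $a=0,1$. Combine this with $|\dot\ell_t-\dot\ell_{t'}|\le C\Lambda|t-t'|^\alpha$.

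(ii) By A2 there are cubes $B$ and $B+b$ in $[0,1]^d$, of side at least $c$, on which $\theta\le t_0-\eta/2$ and $\theta\ge t_0+\eta/2$ respectively. For each $u\in B$, the function $z\mapsto\theta(u+zb)$ on $[0,1]$ passes through the midpoint of $E$. It is $\gamma$-Hölder, so it lies in $E$ for a set of $z$ of length at least $cw^{1/\gamma}$. Integrate over $u$ and apply Fubini's theorem.

(iii) Each cube has an expected count of order $\delta^{-2}/\log n$, which exceeds a power of $n$. By Bernstein's inequality, the counts are of this order and the normalized moment matrices have bounded inverses. The conditional bias is then $O(e+h^\beta)$, and $h^\beta\asymp\delta$. Rosenthal's and Markov's inequalities, with a high moment, bound the centered coefficients by $\delta n^\zeta$. ∎

The next lemma is the main tool. The absolute values of the weights in (7) sum to $(\sum|c_l|)^N$, but the variance shows no such growth. The proof uses the decomposition of Hoeffding (1948), taken under the mixture itself.

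**LEMMA B.** *Let $Q_0,\dots,Q_m$ be probability measures, let $\sum c_l=1$, and suppose that $Q=\sum c_lQ_l$ satisfies $Q_l\le2Q$ for all $l$. Let $Y_{il}\sim Q_l$, $i\le M$, be independent, and let $\nu_i$ be the signed measure with masses $c_l$ at the points $Y_{il}$. For a measurable function $A$ of $N$ responses with values in $[0,1]$, let $U$ be the average of $(\nu_{i_1}\otimes\cdots\otimes\nu_{i_N})A$ over distinct indices. If $\Gamma=2(\sum|c_l|)^2$ and $\Gamma N\le M$, then*
$$EU=Q^NA,\qquad \operatorname{var}U\le\Gamma N/M.$$

PROOF. The measure $Q$ is a probability, and we may assume that $A$ is symmetric. Write
$$A(y)=Q^NA+\sum_{\emptyset\ne S\subset\{1,\dots,N\}}A_{|S|}(y_S),$$
where each $A_j$ is bounded, symmetric, and integrates to zero under $Q$ in each argument. Orthogonality gives $\sum_j\binom NjQ^jA_j^2\le1$.

Each $\nu_i$ has total mass one. Hence, with $\nu_S=\bigotimes_{i\in S}\nu_i$,
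$$U-Q^NA=\sum_{j=1}^N\binom Nj\binom Mj^{-1}\sum_{S\subset\{1,\dots,M\},\,|S|=j}\nu_SA_j .$$
The $\nu_i$ are independent with mean $Q$. So $\nu_SA_j$ has mean zero when we integrate over any one $\nu_i$ with $i\in S$, and terms with different $S$ are uncorrelated.

By the Cauchy–Schwarz inequality and $\sum|c_l|Q_l\le2(\sum|c_l|)Q$, we have $E(\nu_SA_j)^2\le\Gamma^jQ^jA_j^2$. Since $\binom Nj/\binom Mj\le(N/M)^j$,
$$\operatorname{var}U\le\sum_{j\ge1}(\Gamma N/M)^j\binom NjQ^jA_j^2\le\Gamma N/M.\qquad∎$$

For the lower bounds we use the following form of the Hájek–Le Cam theorem. Its hypotheses give local asymptotic normality by the expansion in van der Vaart (1998, proof of Theorem 7.2). The conclusion is then Theorem 3.11.5 of van der Vaart and Wellner (1996).

**LEMMA C.** *Consider submodels indexed by $z\in\mathbb R$, each of which eventually lies in the neighborhood defining the risk, for some $C$. Suppose that the square root of the likelihood ratio of one observation is $1+z\delta S_n/2+e_{n,z}$, where under $z=0$*
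$$ES_n=0,\qquad n\delta^2ES_n^2\to\mathcal J>0,\qquad n\delta^4ES_n^4\to0,\qquad nEe_{n,z}^2\to0 .$$
*If the target moves by $z\delta(b+o(1))$, then every estimator has risk at least $b^2/\mathcal J$.*

PROOF OF PROPOSITION 1. Subtract from $\theta$ its Taylor polynomial at $x$, leaving a remainder of order $h^\beta\asymp\delta$. Polynomial reproduction, (2) and Chebyshev's inequality give
$$\sum_iW_i\theta_i=\theta_h+o_p(\delta). \tag{9}$$
Also $\sum W_i^2/\delta^2\to_pv$. The limit law follows from Lyapunov's theorem, conditionally on the design.

For the bound, take $\vartheta(u)=\theta(u)+z\delta g((u-x)/h)$, with $g$ smooth and compactly supported. By Lemma A(i), Lemma C applies with $\mathcal J=f(x)I(t_0)\int g^2$ and $b=\int K^*g$. Let $g\to K^*$ in $L^2$. ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 The Pilot and the Score

The first two lemmas do not require $sd>\beta$.

**LEMMA S1.** *With overwhelming probability, $\sup|\tilde\theta_0-\theta|\le\epsilon_0$.*

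PROOF. With overwhelming probability, each cube contains at least $c\sqrt n/\log n$ observations, enough for the groups. Given membership of the cube, its responses are i.i.d. from a mixture of the $P_{\theta(u)}$.

Let $t$ be the value of $\theta$ at the center of the cube. By convexity and Lemma A(i), the squared Hellinger distance of the mixture from $P_t$ is $O(n^{-\gamma/d})=o(1/N_0)$. By A5, each group estimate is therefore within $N_0^{-1/3}$ of $t$ with probability tending to one. Hoeffding's inequality makes this overwhelming for the median. Both $N_0^{-1/3}$ and the oscillation of $\theta$ on a cube are $o(\epsilon_0)$. ∎

**LEMMA S2.** *With probability tending to one, $\sup|\hat\psi|\le C\log^2n$ and*
$$|G'(t)-1|\le C(r_0+|t-t_0|)^\alpha\log^3n\qquad(t\in\Theta). \tag{10}$$
*Moreover $\hat I-I(t_0)\to_p0$, and for every fixed $C$,*
$$\sup_{|t-t_0|\le Ch^\gamma}P_t\{\hat\psi-\dot\ell_t/I(t)\}^2\xrightarrow{p}0. \tag{11}$$

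PROOF. The set defining $\hat Q_\pm$ contains $\{|\theta-t_0\mp r_0|\le\epsilon_0\}$ and is contained in $\{|\theta-t_0\mp r_0|\le5\epsilon_0\}$. By Lemma A(ii), its probability is at least $cn^{-1/(20d)}$. Hoeffding's inequality and Lemma A(i) give $\hat Q_\pm(A)=P_{t_0\pm r_0}(A)+O(\epsilon_0)$ for all atoms, with overwhelming probability. Since $\epsilon_0\le r_0^2$,
$$\hat H(A)=P_{t_0}(\dot\ell_{t_0}1_A)+O(r_0^\alpha),\qquad \hat Q_+(A)=P_{t_0}(A)+O(r_0). \tag{12}$$
In particular $\sup|\hat\phi|\le C\log^2n$.

Let $\phi_n$ be the conditional expectation of $\dot\ell_{t_0}$ given $\mathcal A_n$, under $P_{t_0}$. Let $\chi=\{1+P_{t_0}(A)\log^2n\}^{-1}$ on the atom $A$. Then (12) gives $\sup|\hat\phi-(1-\chi)\phi_n|\to0$. We have $0\le\chi\le1$ and $P_{t_0}\chi\le1/\log n$, so the fourth moment of the score gives $P_{t_0}(\chi\phi_n)^2\to0$.

Next consider $\inf_gP_t(\dot\ell_t-g)^2$, the infimum being over $\mathcal A_n$-measurable functions. It decreases to zero by martingale convergence, and it is upper semicontinuous in $t$ by Lemma A(i). Dini's theorem makes the convergence uniform in $t$, and it persists under (8). Hence $P_{t_0}(\hat\phi-\dot\ell_{t_0})^2\to_p0$.

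By (12),
$$P_{t_0}(\hat\phi\,\dot\ell_{t_0})=\hat I+O(r_0^\alpha\log^3n).$$
This proves the consistency of $\hat I$. It also proves (10) at $t_0$, because $G'(t)=P_t(\hat\psi\dot\ell_t)$. Lemma A(i) and the bound on $\sup|\hat\psi|$ extend (10) to all $t$ and give (11). ∎

#### 5.2.2 The Calibration

**LEMMA S3.** *In any round, suppose that $|\tilde\theta-\theta|\le\epsilon$ on $D(4r)$. Then, with overwhelming probability, for every grid point $t$ there is a number $\tau_t$ such that*
$$|\tau_t-t|\le C\epsilon,\qquad |\hat\tau_t-\tau_t|+|\hat g_t-G(\tau_t)|\le C\epsilon^{1+\kappa/2}.$$

PROOF. There are polynomially many grid points, so it suffices to treat one. For large $n$ we have $\delta\le\epsilon\le\epsilon_0$. From (4) and $n\delta^{2+d/\beta}\asymp1$,
$$\epsilon=o(w),\qquad w+\epsilon_0=o(r),\qquad w\epsilon+w^s\le2\epsilon^{1+2\kappa},\qquad nw^{1/\gamma}\ge Nn^c . \tag{13}$$

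*The strata.* The set $S_l$ contains $\{u:|\theta(u)-t-(2l-1)w|\le w/4\}$. By Lemma A(ii) and (13), each block has at least $Nn^c$ observations in each stratum, with overwhelming probability. This suffices for all repetitions of (7).

By multilinearity, the determinant of the system (6) is an average of Vandermonde determinants whose ordered nodes are at least one apart. It is therefore at least one. The entries are bounded, so $|c_l|\le C$.

Condition on the first block. Let $\nu$ be the combination, with coefficients $c_l$, of the laws of $X$ given $X\in S_l$. It has total mass one. By Hoeffding's inequality and (6), on an overwhelming event,
$$\int(\tilde\theta-t)^a\,d\nu=O(w^aN^{-1/2}),\qquad 1\le a\le m .$$
Define $\tau=\int\theta\,d\nu$. Then $\tau=t+O(\epsilon)$. On the strata, $\theta-\tau=\tilde\theta-t+O(\epsilon)=O(w)$. Consequently
$$\int(\theta-\tau)\,d\nu=0,\qquad \int(\theta-\tau)^a\,d\nu=O(w\epsilon)\quad(2\le a\le m). \tag{14}$$

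*The signed mixture.* Let $B=\{y:\Lambda(y)\le n^\zeta\}$, with $\zeta>0$ small. By A3, $\sup_{t'}P_{t'}(B^c)\le n^{-2}$ for large $n$. For $y\in B$, consider the ratio $p_{t'}(y)/p_\tau(y)$ on $|t'-\tau|\le Cw$. It equals $1+o(1)$, and its Hölder norm of order $s$ there is $O(n^{(m+1)\zeta})$.

Let $Q_l$ be the law of $Y$ given $X\in S_l$. Expand the ratio to order $m$ at $\tau$, put $t'=\theta(u)$, and integrate against $\nu$. By (13) and (14), uniformly on $B$,
$$\sum_lc_l\frac{dQ_l}{dP_\tau}=1+O\big(n^{(m+1)\zeta}\epsilon^{1+2\kappa}\big)=1+O(N^{-1/2}n^{-c}), \tag{15}$$
provided $\zeta$ is small enough. This bound, the bound on $\sup|\hat\psi|$ and Hoeffding's inequality give $\hat g_t=G(\tau)+O(N^{-1/2})$, as required.

Let $Q_l'$ and $P'$ be $Q_l$ and $P_\tau$ conditioned on $B$, and let $Q'=\sum c_lQ_l'$. Since $N\le n$, (15) gives $dQ'/dP'=1+o(N^{-1/2})$ uniformly. Thus $Q'$ is a probability measure and $Q_l'\le2Q'$. Its chi-squared distance from $P'$ is $o(1/N)$, so the total variation distance between $Q'^N$ and $P_\tau^N$ tends to zero.

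*The subsampling distribution.* With probability tending to one, all the responses in one repetition of (7) lie in $B$. Conditionally on this event and on stratum membership, they are independent with laws $Q_l'$. Lemma B bounds the variance of $\hat F(z)$ by $C/\log n$. Therefore, uniformly in $z$,
$$\Pr\big(|\hat F(z)-P_\tau^N(T_N\le z)|>1/8\big)\to0 .$$
The median over repetitions is thus within $1/8$ of $P_\tau^N(T_N\le z)$, simultaneously for all $z\in n^{-1}\mathbb Z\cap\Theta$, with overwhelming probability.

Since $(1+\kappa/2)/(2+2\kappa)<1/2$, A5 gives $P_\tau^N(|T_N-\tau|>\epsilon^{1+\kappa/2})\to0$. Hence $|\hat\tau_t-\tau|\le\epsilon^{1+\kappa/2}+1/n$. ∎

#### 5.2.3 The Iteration

We show by induction that $|\tilde\theta_j-\theta|\le\epsilon_j$ on $D(4r_j)$, with probability tending to one. Lemma S1 covers $j=0$.

Assume the claim for $j$. Let $u\in D(2r_j)$, and let $t$ be its grid point. Then $|\theta(u)-\tau_t|\le C\epsilon_j$, and both numbers are within $Cr_0$ of $t_0$. By (5), Lemma S3 and (10),
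$$E(Y^*\mid X=u)-\theta(u)=\int_{\tau_t}^{\theta(u)}\{G'(z)-1\}\,dz+O(\epsilon_j^{1+\kappa/2})=O(\lambda^2\epsilon_j). \tag{16}$$
The last step uses $r_0^\alpha\le\epsilon_0^\kappa$.

Since $2\beta+d<3sd$, we have $h^\gamma=o(r_0)$. So every smoothing cube that meets $D(r_j)$ lies in $D(2r_j)$, as does the kernel window at $x$. For $j<J$, Lemma A(iii) bounds the new error on $D(r_j)=D(4r_{j+1})$ by $C(\lambda^2\epsilon_j+\delta n^\zeta)$. This is at most $\epsilon_{j+1}$ for small $\zeta$ and large $n$, which completes the induction.

In round $J$, the bound (16) is $O(\lambda\delta)=o(\delta)$. As $\sum|W_i|=O_p(1)$,
$$\hat\theta-\bar\theta=\sum_iW_i\big\{\hat\psi(Y_i)-G(\theta_i)-\dot\ell_{\theta_i}(Y_i)/I(\theta_i)\big\}+o_p(\delta).$$
Given the design and the preliminary blocks, the summands are independent and centered. By (11), the variance of the sum is $o_p(\sum W_i^2)=o_p(\delta^2)$. The remaining assertions follow from Lemma S2 and the proof of Proposition 1. ∎

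### 5.3 Proof of Theorem 2

We combine two familiar devices: priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), and a single prior covering all scales, as in Ritov and Bickel (1990).

*The model.* Choose $s'>s$ and an integer $q\ge2$ such that $s'/(2s'+1-2/q)<\rho$. Put $a_j=2^{-js'}$. Let $g$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$.

The nuisance parameter is an array of signs $\xi_{jbl}$, indexed by integers $j\ge1$, $|b|\le2^{j+2}$ and $1\le l\le q$. We require that the product $\omega_j=\prod_l\xi_{jbl}$ does not depend on $b$. Put
$$\Delta=\sum_j\omega_ja_j/j,$$
so that $|\Delta|<1$, and take $\Theta=[-1,2]$. Under $P_t$, the response has independent normal coordinates with unit variance and means
$$EY_0=t-\Delta,\qquad EY_{jbl}=a_j\,\xi_{jbl}\,g\big(2^j(t-\Delta)-b\big).$$

Take densities with respect to the standard normal product measure. At each scale the translates of $g$ have bounded overlap, so A3 holds with
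$$\Lambda(y)=C\Big(1+|y_0|+\sum_j2^{-j(s'-s)}\max_{b,l}|y_{jbl}|\Big).$$
Every $L^p$ norm of the $j$th maximum is $O(\sqrt j)$, so $\Lambda$ has moments of all orders. We restrict the response space to $\{\Lambda<\infty\}$. The coordinate $Y_0$ gives $I(t)\ge1$.

*Estimation of a constant parameter.* Let bars denote means of $N$ draws. For each $j$, take the index $b$ nearest to $2^j\bar Y_0$, and put $\hat\omega_j=\prod_l\operatorname{sign}\bar Y_{jbl}$. If $|\bar Y_0-t+\Delta|\le2^{-j-1}$, the selected translate of $g$ equals one. Hence $\Pr(\hat\omega_j\ne\omega_j)\le Ce^{-Na_j^2/8}$. With $\hat\Delta=\sum_j\hat\omega_ja_j/j$,
$$\sqrt N\,E|\hat\Delta-\Delta|\le C\sum_jj^{-1}\sqrt Na_je^{-Na_j^2/8}\to0 .$$
Indeed, the sum without the factor $j^{-1}$ is bounded, and each fixed term vanishes. Thus $T_N=\bar Y_0+\hat\Delta$ has the stated limit uniformly, and A5 holds.

*The regression problem.* Let the $\omega_j$ be independent fair signs. Given them, let the vectors $(\xi_{jbl})_{l\le q}$ be independent and uniform subject to their products. Set $\theta(u)=u_1+\Delta$. Then $\Delta$ cancels from the conditional means, and $\omega_j$ affects only the coordinates at scale $j$.

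Let $n=n_j=\lfloor2^{j(2s'+1-2/q)}\rfloor$. Condition on the design and on the signs at the other scales. The data at scale $j$ reduce by sufficiency to variables $Z_{bl}$ that are, given the signs, independent $N(\xi_{jbl}\sqrt{k_b},1)$. Here
$$k_b=a_j^2\sum_ig(2^jX_{i1}-b)^2\le Cn_ja_j^22^{-j}\le C2^{-2j/q}$$
for all $b$, on a design event of probability tending to one.

Compare with the law in which the $q$ signs are independent and fair. Relative to it, the density of $(Z_{bl})_{l\le q}$ given $\omega_j$ is
$$1+\omega_j\prod_l\tanh(\sqrt{k_b}\,Z_{bl}).$$
The chi-squared distance is at most $\{k_b(1+k_b)\}^q\le C4^{-j}$. There are $O(2^j)$ independent vectors, so the total variation distance between the laws of the data under $\omega_j=1$ and $\omega_j=-1$ tends to zero.

The two values of $\theta(x)$ differ by $2a_j/j$. The prior average of $\Pr(|\theta^\dagger_{n_j}-\theta(x)|\ge a_j/j)$ is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, some fixed array has upper limit at least $1/2$. Finally, $a_j/j>n_j^{-\rho}$ for large $j$. ∎

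### 5.4 Proof of Theorem 3

Write $I=I(t_0)$ and $\sigma^2=\sigma^2(t_0)$. Differentiating $P_tY=t$ gives $P_t(Y\dot\ell_t)=1$.

#### 5.4.1 Attainment

We argue along any sequence in the neighborhoods defining $R^*$. Since $\beta>1$, the regression functions converge to $\theta$ in $C^1$. We keep the notation $\theta$ and $P$.

Averaging within strata is an orthogonal projection, so
$$\check\theta=\sum_i\{\bar W_iY_i+(W_i-\bar W_i)\hat\psi(Y_i)\}.$$
By Lemma A(iii), $\sup|\tilde\theta-\theta|=o_p(w)$. Thus $\theta$ varies by at most $2w$ on a stratum. As $w=o(h)$, only observations with $|\theta_i-t_0|\le Ch$ receive nonzero weight.

Condition on the design and the preliminary blocks. The mean of $\check\theta$ is
$$\sum_iW_i\theta_i+\sum_i(W_i-\bar W_i)\{G(\theta_i)-\theta_i\}.$$
By (10) and the choice of $w$, the function $G(t)-t$ varies by $o(\delta)$ on each relevant stratum. The weights $W_i-\bar W_i$ sum to zero on each stratum, and their absolute sum is $O_p(1)$. By (9), the mean is $\theta_h+o_p(\delta)$.

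By (11), both the variance of $\hat\psi(Y_i)$ and its covariance with $Y_i$ tend to $1/I$, uniformly over the relevant observations. Since $\sum\bar W_i(W_i-\bar W_i)=0$, the variance of $\check\theta$ is
$$\Big\{\frac{1-\pi_n}{I}+\pi_n\sigma^2+o_p(1)\Big\}\sum_iW_i^2,\qquad \pi_n=\frac{\sum\bar W_iW_i}{\sum W_i^2}.$$
All weights are $O_p(\delta^2)$ and $\sup|\hat\psi|\le C\log^2n$, so Lyapunov's condition holds.

It remains to show that $\pi_n\to_p\pi$. The counts below hold for all relevant strata at once by Bernstein's inequality, because $nwh^{d-1}$ exceeds a power of $n$.

Suppose that $d\ge2$. Each stratum has at least $cnw$ observations, by Lemma A(ii). Since $\nabla\theta(x)\ne0$, only $O(nwh^{d-1})$ of them lie within $h$ of $x$. Thus $\max|\bar W_i|=O_p(h^{d-1}\delta^2)$, and $\pi_n=O_p(h^{d-1})$.

Suppose that $d=1$. By a change of variables, each stratum has $nw\{f(u)/|\theta'(u)|+o_p(1)\}$ observations near each solution $u$ of $\theta(u)=t_0$, and none elsewhere. Those near $x$ occupy an interval of length $O(w)=o(h)$. By (2) and the continuity of $K^*$, we get $\bar W_i=\pi W_i+o_p(\delta^2)$ uniformly over $|X_i-x|\le h$. Hence $\pi_n\to_p\pi$.

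This proves the limit law along every such sequence, and so $R^*(\check\theta)=vV$.

#### 5.4.2 The Bound

For $d\ge2$, use Proposition 1. Let $d=1$. The function
$$e^*(y)=\pi\{\sigma^2\dot\ell_{t_0}(y)-(y-t_0)\}$$
is orthogonal to $1$ and $y$ under $P_{t_0}$. Take a bounded function $e$ close to $e^*$ in $L^2(P_{t_0})$, and define
$$e_t=e-P_te-\frac{\operatorname{cov}_t(Y,e(Y))}{\operatorname{cov}_t(Y,\arctan Y)}\,(\arctan-P_t\arctan).$$
Then $e_t$ is bounded and orthogonal to $1$ and $y$ under $P_t$, and $e_{t_0}\to e^*$ as $e\to e^*$. Each derivative of $p_t$ is $p_t$ times a polynomial in derivatives of $\ell_t$. So A3 and the moments of $Y$ show that $t\mapsto e_t(y)$ has bounded Hölder norm of order $s$, uniformly in $y$.

Let $g$ be smooth and compactly supported, and put $a(t)=g((t-t_0)/(h\theta'(x)))$. Let $\chi$ be a fixed smooth function, equal to one near $x$ and zero near the other solutions of $\theta(u)=t_0$. We perturb the function and the likelihood together:
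$$\vartheta(u)=\theta(u)+z\delta\,a(\theta(u))\Big\{\frac{\chi(u)-\pi}{I}+\pi\sigma^2\Big\},\qquad p_t^\circ=p_t\{1-z\delta\,a(t)e_t\}.$$
The first perturbation has supremum $O(\delta)$, and its Hölder norm of order $\beta$ is $O(\delta h^{-\beta})=O(1)$. The second preserves the total mass and the mean. It changes the log likelihood by $O(\delta h^{-s})=O(h^{\beta-s})$ in the norm of (8). As $s<\beta$, the pair eventually lies in a neighborhood defining $R^*$.

The law of an observation is unchanged unless $a(\theta(X))\ne0$, an event of probability $O(h)$. On this event, by Lemma A(i), the square root of the likelihood ratio has the expansion in Lemma C, with a remainder of conditional $L^2$ norm $O(\delta^{1+\alpha}+\delta^2/h)=o(\delta)$ and
$$S_n=a(\theta(X))\Big[\Big\{\frac{\chi(X)-\pi}{I}+\pi\sigma^2\Big\}\dot\ell_{\theta(X)}(Y)-e_{\theta(X)}(Y)\Big].$$
Since $n\delta^2=1/h$, the remainder and fourth moment conditions of Lemma C hold.

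A change of variables gives
$$h^{-1}E\,a(\theta(X))^2\to\frac{f(x)}{\pi}\int g^2 ,$$
and the neighborhood of $x$ contributes the fraction $\pi$ of this limit. As $n\to\infty$ and then $e\to e^*$, the second moment of the square bracket tends to that of $(\chi-\pi)\dot\ell_{t_0}/I+\pi(Y-t_0)$, which is
$$\frac{(\chi-\pi)^2+2\pi(\chi-\pi)}{I}+\pi^2\sigma^2 .$$
Its average, with weight $\pi$ on $\chi=1$ and $1-\pi$ on $\chi=0$, is $\pi V$. The information $\mathcal J$ therefore approaches $Vf(x)\int g^2$ as $e\to e^*$.

The target $\vartheta_h$ moves by $z\delta\{V\int K^*g+o(1)\}$. Lemma C now gives
$$R^*\ge\frac{V(\int K^*g)^2}{f(x)\int g^2}.$$
Let $g\to K^*$ in $L^2$. ∎
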